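# Relative-Error Gromov Wasserstein

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampled Gromov Wasserstein handles any bounded loss with iterations of quadratic cost, but its guarantees are additive and say nothing about plans of small cost. We study when they can be made relative, for nonnegative losses, symmetric $N\times N$ cost matrices and weights of polynomial precision. The answer depends on a four-point inequality, which holds for every loss $|x-y|^p$. Under this inequality, the cost of a plan whose positive entries are at least inverse polynomial can be estimated with relative error $\eta$ in time $\widetilde O(N^2+\eta^{-2})$. A plan whose Frank-Wolfe gap is at most $\eta$ times its own cost, plus $\tau$ times the initial cost, can be found in time $\widetilde O(N^2\eta^{-4}\log(1/\tau))$. For every other loss, both tasks are at least as hard as detecting a triangle in a dense graph, on instances that need not be metric or uniformly weighted. Finally, when the loss is an arbitrary black box, the second task unconditionally requires $\Omega(N^4)$ evaluations, even on uniformly weighted metric spaces.

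**Keywords** Optimal transport · Gromov Wasserstein · Relative error · Lower bounds

## 1 Introduction

The Gromov Wasserstein (GW) problem (Mémoli, 2011; Peyré et al., 2016) aligns two weighted sets of $N$ points by comparing their internal distances through a loss function. For a general loss, the cost $\mathcal E(T)$ of a single transport plan $T$ is a sum of $N^4$ terms. Kerdoncuff et al. (2021) avoid this sum by sampling from the plan. Their algorithm, SaGroW, comes with a bound on the Frank-Wolfe gap $G(T)$ and with a quadratic-time estimator of $\mathcal E(T)$. Both apply to any loss with values in $[0,B]$.

In both results the error is measured against $B$. However, a good alignment has $\mathcal E(T)\ll B$, and every plan satisfies $0\le G(T)\le\mathcal E(T)$. Once the cost drops below the additive error, the gap bound holds trivially and the estimate may be wrong by any factor. This is the regime of nearly isometric shapes and nearly isomorphic graphs.

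In this paper, we ask whether $B$ can be replaced by $\mathcal E(T)$ while keeping a near-quadratic running time. We show that the deciding property of the loss $\mathcal L$ is the existence of a constant $\kappa\ge1$ such that, for all cost values,

$$\mathcal L(x,y)\le\kappa\,\big[\mathcal L(x,y')+\mathcal L(x',y')+\mathcal L(x',y)\big].\tag{1}$$

For nonnegative losses, symmetric cost matrices and inputs of polynomial precision, we obtain three results.

1. If (1) holds, both guarantees can be made relative in near-quadratic time, up to an inverse polynomial additive term in the gap.
2. If (1) fails, either improvement would detect triangles in $n$-vertex graphs in time $n^{2+o(1)}$. The reduction works for each such loss and whichever approximately stationary plan the solver returns. It uses non-uniform weights and cost matrices that need not be metrics.
3. A solver that treats an arbitrary bounded loss as a black box needs $\Omega(N^4)$ evaluations to achieve the relative gap. This bound is unconditional.

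Section 2 fixes the notation and Sect. 3 reviews earlier work. The algorithms are presented in Sect. 4 and the lower bounds in Sect. 5. Complete proofs are given in the appendices.

## 2 Background on GW

**The GW problem** A loss is a function $\mathcal L:\mathcal A\times\mathcal B\to[0,\infty)$. An instance consists of symmetric $N\times N$ matrices $C^{\mathcal X}$ and $C^{\mathcal Y}$, with entries in $\mathcal A$ and $\mathcal B$, and of probability vectors $a,b$. Zero weights are allowed. The set of plans with marginals $a,b$ is denoted by $\Pi_{ab}$.

We view pairs $u=(i,k)$ and $e=(j,l)$ as *edges* of the complete bipartite graph between the two spaces, and write $L(u,e)=\mathcal L(C^{\mathcal X}_{ij},C^{\mathcal Y}_{kl})=L(e,u)$. We define

$$\Lambda(T)_u=\sum_eL(u,e)T_e,\qquad \mathcal E(T,T')=\langle\Lambda(T),T'\rangle,\qquad\mathcal E(T)=\mathcal E(T,T).$$

The gap $G(T)=\mathcal E(T)-\min_{T'\in\Pi_{ab}}\mathcal E(T,T')$ vanishes exactly at the stationary points of $\mathcal E$.

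**Four-point losses** We call $\mathcal L$ a *four-point loss* if (1) holds for some $\kappa\ge1$, all $x,x'\in\mathcal A$ and all $y,y'\in\mathcal B$.

Any loss $\varphi(|x-y|)$ with $\varphi$ nondecreasing and $\varphi(3t)\le\kappa\varphi(t)$ qualifies, because one of the three differences on the right of (1) is at least $|x-y|/3$. This covers $|x-y|^p$ for all $p>0$, as well as the robust losses $1-e^{-|x-y|}$ and $1-e^{-(x-y)^2}$ tested by Kerdoncuff et al. (2021).

The following losses do not qualify:

- the one-sided loss $\max(x-y,0)$, as seen from $x=y'=1$, $x'=y=0$;
- the tolerant loss $\max(|x-y|-1,0)$, as seen from $(x,y',x',y)=(3,2,1,0)$;
- the Kullback-Leibler loss $x\log(x/y)-x+y$ on $(0,1]^2$, as seen from $x=y'=1$, $x'=y\to0$.

**Model of computation** Arithmetic operations and evaluations of $\mathcal L$ take unit time. For a constant $c$, weights are *$c$-bounded* if they are multiples of $1/Q$ for a given integer $Q\le N^c$. A plan is *$c$-bounded* if its positive entries are at least $N^{-c}$. "With high probability" means with failure probability at most any prescribed inverse power of $N$. The notation $\widetilde O$ hides powers of $\log N$. Hidden constants and exponents may depend on $\kappa$, on $c$ and on the prescribed power.

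## 3 Approaches to approximate GW

**Sampled Gromov Wasserstein** SaGroW replaces $\Lambda(T)$ by the average of $M$ matrices $L(\cdot,e)$, with $e$ drawn from $T$. For uniform weights, Theorem 1 of Kerdoncuff et al. (2021), which builds on Reddi et al. (2016), bounds the expected gap with a sampling term $B\sqrt{2N/M}$. Their stratified estimator of $\mathcal E(T)$ uses $MN^2$ terms and has standard deviation $O(B/(N\sqrt M))$.

Neither estimator is relatively accurate. Take the absolute loss, uniform weights and two spaces in which all nonzero distances equal 1.

- For $T=\mathrm{Id}/N$, all off-diagonal entries of $\Lambda(T)$ equal $2/N$. Each sampled matrix is supported on one row and one column, so $N-1$ samples are needed to make all these entries nonzero.
- For $T=(1-N^{-3})\mathrm{Id}/N+N^{-3}ab^{\mathrm T}$, we have $\mathcal E(T)>0$. Yet the stratified estimator returns 0 with probability at least $1-2M/N$.

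**Other GW solvers** Later methods gain speed from sparse plans (Li et al., 2023), low-rank structure (Scetbon et al., 2022) or costs of negative type (Houry et al., 2026). Convergence guarantees are given by Rioux et al. (2024), Liang and Yang (2026) and Marks et al. (2026). The hardness of global minimization is studied by Breitung et al. (2026). To our knowledge, no earlier work gives relative stationarity in near-quadratic time for general cost matrices, or classifies the losses that permit it.

**Sketching and sparsification** For $|x-y|^p$ with $p\le2$, the stable sketches of Indyk (2006) already yield relative estimates of $\Lambda(T)$ in time $\widetilde O(N^2\eta^{-2})$. Comparably small sketches do not exist for $p>2$ (Bar-Yossef et al., 2004).

The closest classification is due to Filtser and Krauthgamer (2017) and Butti and Živný (2020). They show that a binary predicate admits sparsifiers exactly when none of its $2\times2$ restrictions has a single satisfying pair. Condition (1) is a quantitative form of their criterion. Their question concerns the size of a sparsifier, whereas ours concerns the time needed to evaluate and optimize an implicit sum of $N^4$ terms.

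**Borrowed techniques** Our Lemma 2 combines the greedy spanner (Althöfer et al., 1993) with sample compression (Littlestone & Warmuth, 1986), in the spirit of the sampling lemma of Karger et al. (1995). Spanners were used for sparsification by Kapralov and Panigrahy (2012) and Koutis and Xu (2016). Lemma 5 adapts the three-term comparison behind the theorem of Pikhurko (2010) that the graph edit distance is at most three times its fractional version.

## 4 GW optimization with relative error

### 4.1 Sampling the cost matrix

The random matrix of SaGroW has mean $\Lambda(T)$ and entries bounded by $B$. After preprocessing, we can instead bound each entry by a polylogarithmic multiple of its own mean.

**Theorem 1** *Let $\mathcal L$ be a four-point loss and $T$ a $c$-bounded plan. In time $\widetilde O(N^2)$ one can build, with high probability, numbers $\overline\Lambda_u$ and a sampler with the following property. Given any edge $u$, it returns in time $\widetilde O(1)$ an independent copy of a random variable $\mathbf C_u$ such that*

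$$\mathbb E\,\mathbf C_u=\Lambda(T)_u,\qquad0\le\mathbf C_u\le\overline\Lambda_u\le\rho\,\Lambda(T)_u,\qquad\rho=O\big((\log N)^{3+2\log_3\kappa}\big).$$

*Proof* See Appendix A.2. By (1), $L(u,e)$ is controlled by the losses between any short path replacing $u$ and any short path replacing $e$. We choose all these paths among $\widetilde O(N)$ edges, so a table of size $\widetilde O(N^2)$ supports importance sampling from the whole tensor. □

By the Chernoff bound, averaging $O(\rho\xi^{-2}\log N)$ draws per entry gives all entries of $\Lambda(T)$ within a factor $1\pm\xi$, with high probability. We denote this matrix by $\mathrm{Estimate}(T,\xi)$. It takes time $\widetilde O(N^2\xi^{-2})$ to compute.

### 4.2 Computing the cost of a transport plan

**Corollary 1** *Under the assumptions of Theorem 1, for $\eta\in(0,1]$, one can compute $\mathcal E(T)$ within a factor $1\pm\eta$, with high probability, in time $\widetilde O(N^2+\eta^{-2})$.*

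*Proof* Let $Z=\langle\overline\Lambda,T\rangle$, so that $\mathcal E(T)\le Z\le\rho\,\mathcal E(T)$. If $Z=0$, return 0. Otherwise draw $u$ with probability $T_u\overline\Lambda_u/Z$. The variable $Z\mathbf C_u/\overline\Lambda_u$ has mean $\mathcal E(T)$ and lies in $[0,\rho\,\mathcal E(T)]$. Average $O(\rho\eta^{-2}\log N)$ independent copies. □

Thus time $\widetilde O(N^2)$ gives an error of $\mathcal E(T)/N$, where the stratified estimator guarantees $O(B/N)$.

### 4.3 Convergence analysis

Algorithm 1 keeps the partial update of SaGroW and uses the new estimate of the cost matrix.

**Algorithm 1** Relative-error SaGroW

```
Require: an instance, κ (constant in (1)), η and τ (accuracies)
1: α = η/(12κ),  ξ = η/20,  S = ⌈48 κ η⁻² ln(1/τ)⌉
2: T_0 = abᵀ,  Λ̂ = Estimate(T_0, ξ)
3: for s = 0 to S−1 do
4:     Ê = ⟨Λ̂, T_s⟩;  if Ê = 0 then return T_s
5:     T' = a plan with entries in (1/Q)ℤ that minimizes ⟨Λ̂, ·⟩ up to ξÊ
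6:     if ⟨Λ̂, T'⟩ ≥ (1 − η/2)Ê then return T_s
7:     T_{s+1} = (1−α)T_s + αT',  Λ̂ = (1−α)Λ̂ + α Estimate(T', ξ)
8: end for
9: return T_S
```

**Theorem 2** *Let $\mathcal L$ be a four-point loss, let the weights be $c$-bounded, and let $\eta\in[1/N,1]$ and $\tau\in[2^{-N},1/2]$. With high probability, Algorithm 1 runs in time $\widetilde O(N^2\eta^{-4}\log(1/\tau))$ and returns a plan $T$ such that*

$$G(T)\le\eta\,\mathcal E(T)+\tau\,\mathcal E(ab^{\mathrm T}).$$

*Proof* See Appendix A.3. Along a descent direction, (1) bounds the curvature of $\mathcal E$ by a multiple of the current cost. Each completed iteration therefore removes a fixed fraction of that cost. □

Neither the guarantee nor the number of iterations depends on $B$ or $N$. The term in $\tau$ handles runs in which the cost tends to zero.

## 5 Lower bounds

### 5.1 Losses without the four-point inequality

We consider weak versions of the two tasks solved above.

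- **Evaluation.** Given an instance and a $c$-bounded plan $T$, compute $\mathcal E(T)$ within a factor 2.
- **Stationarity.** Given an instance with $c$-bounded weights, find a plan with $G(T)\le\frac14\mathcal E(T)+N^{-c}\mathcal E(ab^{\mathrm T})$.

A task is *near-quadratic* for $\mathcal L$ if, for every constant $c$, some algorithm solves it with probability at least $1-1/N$ in time $N^{2+o(1)}$.

**Theorem 3** *Let $\mathcal L$ be any loss that is not a four-point loss. If Evaluation or Stationarity is near-quadratic for $\mathcal L$, then a randomized algorithm detects triangles in $n$-vertex graphs in time $n^{2+o(1)}$. This algorithm works in the same model of computation and is given four cost values that depend only on $\mathcal L$ and $n$.*

*Proof* See Appendix B.1. The difficulty for Stationarity is that the solver may return any approximately stationary plan. We build an instance in which every such plan certifies that a constant fraction of the remaining graph edges lie in no triangle. □

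The *triangle hypothesis* states that no such detection algorithm exists. Together with Corollary 1 and Theorem 2, this gives the classification.

**Corollary 2** *Under the triangle hypothesis, the following are equivalent for any nonnegative loss: (i) it is a four-point loss; (ii) Evaluation is near-quadratic; (iii) Stationarity is near-quadratic.*

The best known exponent for dense triangle detection is the matrix multiplication exponent $\omega$ (Itai & Rodeh, 1978), so the hypothesis implies $\omega>2$. An assumption of this kind is unavoidable. Indeed, the loss $xy$ on $\{0,1\}^2$ violates (1), yet $\Lambda(T)=C^{\mathcal X}TC^{\mathcal Y}$ would be computable in near-quadratic time if $\omega=2$.

### 5.2 Black-box losses

SaGroW learns about the loss only by evaluating it. For solvers of this kind, no hypothesis is needed.

**Theorem 4** *For all large $N$, there are two $N$-point metric spaces with uniform weights and a family of losses with values in $[0,1]$ such that the following holds. Suppose a randomized algorithm accesses the loss only through evaluations and, for every loss in the family, returns with probability at least $2/3$ a plan with $G(T)\le\frac14\mathcal E(T)+N^{-8}$. Then it makes at least $N^4/20$ evaluations in the worst case.*

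*Proof* See Appendix B.2. □

For arbitrary bounded losses, relative stationarity therefore requires reading a constant fraction of the tensor.

## 6 Conclusion

We have shown that the guarantees of Sampled Gromov Wasserstein can be made relative in near-quadratic time for four-point losses and, under the triangle hypothesis, for no others. They cannot be made relative for arbitrary black-box losses with fewer than $\Omega(N^4)$ evaluations.

Our algorithms are theoretical: they carry large logarithmic factors and call an interior-point transport solver. We also leave open whether the classification changes when instances are restricted to metrics with uniform weights.

## Appendix A: GW optimization with relative error

Throughout this appendix, $\mathcal L$ satisfies (1). We may assume that $N$ is large, since bounded sizes can be handled exactly. We use the following Chernoff bound. If i.i.d. variables in $[0,\beta]$ have mean at most $\nu$, then for $\xi\in(0,1]$ the average of $M$ of them is within $\xi\nu$ of the mean, except with probability $2e^{-M\xi^2\nu/(3\beta)}$.

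### A.1: Intermediate results

Let $h$ be the least power of 3 with $h\ge2\lceil\log_2(2N)\rceil$, and let $\kappa_h=\kappa^{\log_3h}$. A *short path for* an edge is a path of at most $h$ edges joining its two endpoints. Every edge is a short path for itself.

**Lemma 1** *If $P$ is a short path for $e$, then $L(u,e)\le\kappa_h\sum_{g\in P}L(u,g)$ for all $u$. By symmetry, the same holds in the first argument.*

*Proof* Fix $u$ and put $f(j,l)=L(u,(j,l))$. By (1),

$$f(j,l)\le\kappa\,[f(j,l')+f(j',l')+f(j',l)].$$

We prove by induction that the factor $\kappa^t$ suffices for paths of length at most $3^t$. Length 1 is immediate. Any other such path has odd length, so it splits into three odd pieces of length at most $3^{t-1}$. Apply the displayed inequality at the two splitting vertices, and the induction hypothesis to the three pieces. □

**Lemma 2** *Let $\mu$ be a distribution on edges and $D$ a real function on edges. Draw $g_1,\dots,g_{50N}$ independently from $\mu$. Say that an index set $J$ covers $e$ if $e$ has a short path made of edges $g_t$ with $t\in J$ and $D(g_t)\le D(e)$. With probability at least $1-2^{-16N}$, every $J$ that omits at most $N$ indices covers a set of $\mu$-measure at least $1/2$.*

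*Proof* Given $J$, scan its indices in nondecreasing order of $D(g_t)$. Keep an index when its edge is not covered by the indices already kept. The kept set $J_0$ covers every $g_t$ with $t\in J$. Its edges are distinct and contain no cycle of length at most $h+1$, since the last edge kept on such a cycle would already have been covered.

We claim that $|J_0|<4N$. Otherwise, repeatedly deleting vertices of degree at most 2 leaves a nonempty graph of minimum degree at least 3. Let $r=\lceil\log_2(2N)\rceil$. From any of its vertices there are at least $3\cdot2^{r-1}>2N$ non-backtracking walks of length $r$. Two of them have the same endpoint, which gives a cycle of length at most $2r\le h$.

If the lemma fails for $J$, enlarge $J_0\cup J^c$ to a set $J_1$ of size $5N$. Then $J_0$ covers a set of measure below $1/2$, and this set contains all $45N$ draws outside $J_1$. For fixed $J_0\subseteq J_1$, independence bounds the probability of this event by $2^{-45N}$. A union bound gives

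$$\binom{50N}{5N}2^{5N}2^{-45N}\le(10e)^{5N}2^{-40N}\le2^{-16N}.\qquad\square$$

The next lemma provides the paths for the second argument of $L$.

**Lemma 3** *Let $T$ be a $c$-bounded plan. In time $\widetilde O(N^2)$ one can assign, with high probability, a short path $P_e$ to every $e$ with $T_e>0$, so that these paths use a set $H$ of $O(N\log N)$ edges. The loads $w_g=\sum_{e:\,g\in P_e}T_e$, set to zero in case of failure, satisfy $\mathbb E\,w_g\le\Gamma T_g$ with $\Gamma=O(\log^2N)$.*

*Proof* We use at most $\ell=\lceil c\log_2N\rceil+1$ phases. At the start of a phase, let $U$ be the set of support edges without a path, and let $W=T(U)>0$. The phase has three steps.

1. Draw $50N$ edges from $T|_U/W$. Repeated draws are treated as parallel copies, each with initial load zero.
2. Route each $e\in U$ with $T_e>W/N$ along itself, without using the copies. There are fewer than $N$ such edges. Split the other edges of $U$ into at most $2N$ groups, each lying in one row and having mass at most $2W/N$. To do so, scan each row and close a group when its mass reaches $W/N$ or the row ends.
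3. Process the groups in turn, calling a copy *full* once its load is at least $hW/N$. Run a breadth-first search from the group's row vertex through the copies that are not full. Route along the search tree every edge of the group whose other endpoint is at depth at most $h$.

A phase takes time $O(hN^2)$ and adds at most $51N$ edges to $H$. The total load on the copies is at most $hW$, so at most $N$ of them become full. Every edge of $U$ with a short path through copies that never become full is routed. By Lemma 2 with $D=0$, the unrouted mass is at least halved, except with probability $2^{-16N}$. After $\ell$ such phases it is below $N^{-c}$, hence zero.

Each copy receives load at most $(h+2)W/N\le2hW/N$. Given the past, the expected number of copies of $g$ is at most $50NT_g/W$. Step 3 therefore adds at most $100hT_g$ per phase to the expected load of $g$. Step 2 adds $T_g$ at most once, so we can take $\Gamma=1+100h\ell$. □

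Given $H$ and $w$, define

$$D(u)=\sum_{g\in H}w_gL(u,g),\qquad D(P)=\sum_{v\in P}D(v).$$

To *tabulate* an edge $v$ means to store the partial sums of $D(v)$, which takes time $\widetilde O(N)$. If $P$ is a short path of tabulated edges and $D(P)>0$, binary search lets us draw in time $\widetilde O(1)$ an edge $g\in H$ with

$$\mathbb P(g)=\frac{w_g\sum_{v\in P}L(v,g)}{D(P)}.\tag{2}$$

We now construct the paths for the first argument of $L$.

**Lemma 4** *In time $\widetilde O(N^2)$ one can find, with high probability, a short path $P'_u$ of tabulated edges for every edge $u$, such that $D(P'_u)\le4hD(u)$.*

*Proof* We proceed in rounds. Let $U$ be the set of edges without an accepted path. Draw $50N$ edges uniformly from $U$ and tabulate them. For each $u\in U$, find among the drawn edges a short path $P$ minimizing $\beta_u=\max_{v\in P}D(v)$, if one exists. This takes $h$ Bellman-Ford passes from each row vertex, with maxima in place of sums, and thus time $\widetilde O(N^2)$ in total.

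If $\beta_u=0$, accept $P$. Otherwise draw $g$ according to (2) and form

$$Y=D(P)\,\frac{L(u,g)}{\sum_{v\in P}L(v,g)}.$$

By Lemma 1, any $g\in H$ of probability zero has $L(u,g)=0$, so $\mathbb EY=D(u)$. The same lemma gives $0\le Y\le\kappa_hh\beta_u$. Accept $P$ if the average of $O(\kappa_hh\log N)$ copies of $Y$ is at least $\beta_u/2$.

By the Chernoff bound, with high probability every path with $\beta_u\le D(u)$ is accepted and every path with $\beta_u>4D(u)$ is rejected. Accepted paths thus satisfy the claim. By Lemma 2, at least half of the edges in $U$ have a path with $\beta_u\le D(u)$. Hence $O(\log N)$ rounds suffice. □

The last lemma controls the curvature.

**Lemma 5** *For all $T,T'\in\Pi_{ab}$, we have $\mathcal E(T')\le\kappa\,[2\mathcal E(T,T')+\mathcal E(T)]$.*

*Proof* Since the plans have the same marginals, there are independent random triples $(i,k,i')$ and $(j,l,l')$ such that $(i,k)$ and $(j,l)$ have law $T'$, while $(i',k)$ and $(j,l')$ have law $T$. Apply (1) with

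$$x=C^{\mathcal X}_{ij},\qquad x'=C^{\mathcal X}_{i'j},\qquad y=C^{\mathcal Y}_{kl},\qquad y'=C^{\mathcal Y}_{kl'}.$$

The left side has expectation $\mathcal E(T')$. The three terms on the right have expectations $\mathcal E(T',T)$, $\mathcal E(T)$ and $\mathcal E(T,T')$. □

### A.2: Proof of Theorem 1

Apply Lemmas 3 and 4. For $T_e>0$, put

$$\widetilde L(u,e)=\sum_{v\in P'_u}\sum_{g\in P_e}L(v,g).$$

Two applications of Lemma 1 and the definition of the loads give

$$L(u,e)\le\kappa_h^2\,\widetilde L(u,e),\qquad\sum_eT_e\widetilde L(u,e)=D(P'_u).\tag{3}$$

Set $\overline\Lambda_u=\kappa_h^2D(P'_u)$. If it is zero, then $\Lambda(T)_u=0$ by (3), and we return 0.

Otherwise draw $g$ according to (2) with $P=P'_u$. Then draw $e$ among the edges with $g\in P_e$, with probability $T_e/w_g$. The lists needed for this second draw have total length at most $hN^2$ and are prepared in advance. The resulting edge $e$ has probability $T_e\widetilde L(u,e)/D(P'_u)$. Return

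$$\mathbf C_u=D(P'_u)\,\frac{L(u,e)}{\widetilde L(u,e)},$$

which takes $O(h^2)$ loss evaluations. By (3), $\mathbb E\,\mathbf C_u=\Lambda(T)_u$ and $0\le\mathbf C_u\le\overline\Lambda_u$.

It remains to bound $\overline\Lambda_u$. Lemma 4 gives $\overline\Lambda_u\le4h\kappa_h^2D(u)$, and Lemma 3 gives $\mathbb ED(u)\le\Gamma\Lambda(T)_u$. By Markov's inequality, $D(u)\le2\Gamma\Lambda(T)_u$ with probability at least $1/2$. Build $O(\log N)$ independent copies of the structure, and use for each $u$ the copy with the smallest $\overline\Lambda_u$. A union bound over all edges and copies proves the theorem with $\rho=8h\kappa_h^2\Gamma$. □

### A.3: Proof of Theorem 2

**The linear step** We use Theorem 1.1 of van den Brand et al. (2020). It states that a transshipment problem with $n$ vertices, $m$ edges, and integer costs and demands bounded by $W$ can be solved exactly in integers, with high probability, in time $\widetilde O((m+n^{3/2})\log^2W)$.

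Apply it to the marginals $Qa,Qb$ and the costs

$$q_u=\min\big\{\lceil\widehat\Lambda_u/(\xi\widehat E)\rceil,\ \lceil3Q/\xi\rceil\big\},$$

and divide the solution by $Q$ to obtain $T'$. Transportation polytopes with integer marginals have integer vertices, so $T'$ minimizes $\langle q,\cdot\rangle$ over $\Pi_{ab}$. Therefore

$$\langle q,T'\rangle\le\frac{\min_{\Pi_{ab}}\langle\widehat\Lambda,\cdot\rangle}{\xi\widehat E}+1\le\frac1\xi+1<\frac3\xi.$$

Positive entries of $T'$ are at least $1/Q$, so $T'$ uses no edge whose cost was capped. It follows that

$$\langle\widehat\Lambda,T'\rangle\le\xi\widehat E\,\langle q,T'\rangle\le\min_{\Pi_{ab}}\langle\widehat\Lambda,\cdot\rangle+\xi\widehat E.$$

Thus line 5 takes time $\widetilde O(N^2)$.

**Accuracy** Estimate is called only on $2c$-bounded plans, and polynomially many times. With high probability all calls succeed, which we now assume. The map $\Lambda$ is linear, and convex combinations preserve entrywise relative errors. Hence, at each iteration,

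$$(1-\xi)\Lambda(T_s)\le\widehat\Lambda\le(1+\xi)\Lambda(T_s).$$

Write $E=\mathcal E(T_s)$. If line 4 returns, then $G(T_s)=E=0$. If line 6 returns, then

$$\min_{T''\in\Pi_{ab}}\mathcal E(T_s,T'')\ge\Big(1-\frac\eta2-\xi\Big)\frac{1-\xi}{1+\xi}\,E\ge(1-\eta)E,$$

so $G(T_s)\le\eta E$.

**Progress** Otherwise,

$$\mathcal E(T_s,T')\le\Big(1-\frac\eta2\Big)\frac{1+\xi}{1-\xi}\,E\le\Big(1-\frac\eta4\Big)E,$$

and Lemma 5 gives $\mathcal E(T')\le3\kappa E$. Expanding the quadratic form yields

$$\frac{\mathcal E(T_{s+1})}{E}\le(1-\alpha)^2+2\alpha(1-\alpha)\Big(1-\frac\eta4\Big)+3\kappa\alpha^2\le1-\frac{\alpha\eta}2+3\kappa\alpha^2=1-\frac{\eta^2}{48\kappa}.$$

If all $S$ iterations are completed, then $G(T_S)\le\mathcal E(T_S)\le\tau\mathcal E(T_0)$. Each iteration takes time $\widetilde O(N^2\eta^{-2})$, which gives the stated total. □

## Appendix B: Lower bounds

### B.1: Proof of Theorem 3

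**Reduction to a Boolean tensor** We take $c=21$ and $\zeta=N^{-21}$. Since (1) fails for $\kappa=1/\zeta$, there are cost values with $\mathcal L(x,y)>0$ for which the other three losses are at most $\zeta\mathcal L(x,y)$. Both tasks are invariant under scaling of the loss, so assume $\mathcal L(x,y)=1$.

Given symmetric Boolean matrices $A$ and $A'$, form $C^{\mathcal X}$ by replacing $1,0$ in $A$ by $x,x'$. Form $C^{\mathcal Y}$ by replacing $1,0$ in $A'$ by $y,y'$. Then

$$0\le L((i,k),(j,l))-A_{ij}A'_{kl}\le\zeta.\tag{4}$$

By taking three copies of the vertex set, we may assume that the input graph is tripartite, with parts $I,J,K$ of size $n$. Let $F$ be its set of edges between $I$ and $K$, and let $m=|F|\ge1$.

**Evaluation** Take the spaces $I\cup J$ and $K\cup J$, with the adjacency matrices of the induced subgraphs as $A$ and $A'$. Let $T$ be uniform on $F\cup\{(j,j):j\in J\}$, and use its marginals as weights. By (4), $\mathcal E(T)\le\zeta$ if there is no triangle, and $\mathcal E(T)\ge2/(n+m)^2\ge N^{-4}$ otherwise. A factor 2 approximation distinguishes these cases.

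**Stationarity: the instance** Call a pair in $I\times K$ *allowed* if it belongs to $F$ and lies in no triangle. The other pairs form a union of $2n$ rectangles $I_z\times K_z$. For each $j\in J$ we take the product of its two neighborhoods, and for each $i\in I$ we take the pairs of row $i$ outside $F$.

Let $Z$ consist of one *guard* for each rectangle and of *hubs* $0,\dots,r$, where $r=1+\lceil\log_2(2n+1)\rceil$. The two spaces are

$$\mathcal X=Z\cup I\cup\{*\},\qquad\mathcal Y=Z\cup K\cup\{*\},$$

so $N=\Theta(n)$. Points outside $Z$ are called *free*.

Each hub $t$ has a Boolean function $\chi_t$ on $\mathcal X\cup\mathcal Y$:

- $\chi_0$ is the indicator of the hubs $1,\dots,r$;
- for $t\ge1$, $\chi_t$ is 1 on hubs $0$ and $t$, and 0 on the other hubs and on free points;
- on guards, $\chi_1$ is 0, and $(\chi_2,\dots,\chi_r)$ takes distinct nonzero values.

In particular, $\chi_t(s)=\chi_s(t)$ for hubs $s,t$. Hub $t$ *separates* two points if $\chi_t$ differs on them. Two properties follow.

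* **(S1)** For $t<r$, any two of the hubs $0,\dots,t+1$ are separated by a hub of index at most $t$, namely the smaller of the two.
* **(S2)** Each point of $Z$ is separated from every other point by some hub. Indeed, hub 0 separates hubs $1,\dots,r$ from non-hubs, and hub 1 separates hub 0 from non-hubs. The codes separate guards from each other and from free points.

Define symmetric matrices $A,A'$ by the following rules, all other entries being zero:

- $A_{tp}=\chi_t(p)$ and $A'_{tp}=1-\chi_t(p)$ for every hub $t$ and point $p$;
- $A_{zi}=A'_{zk}=1$ for every guard $z$, $i\in I_z$ and $k\in K_z$;
- $A_{ii}=A'_{kk}=1$ for $i\in I$ and $k\in K$.

We use unnormalized integer weights. A point of $I$ or $K$ has four times its degree in $F$ as its weight, and $*$ has weight $m$. The free points of each space thus weigh $5m$ in total. A guard $z$ has weight $w_z=1000n^2$. With $w_{r+1}=2000n^3+5m$ denoting the total weight of the non-hubs, hub $t$ has weight $w_t=100^{r+1-t}w_{r+1}$.

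For $t\le r$, the points other than hubs $0,\dots,t$ weigh at most $2w_{t+1}$ in each space. The total weight is $Q=O(n^{3+\log_2100})$, which is at most $N^{10}$ for large $n$.

**A comparison plan** Assume for now that at most $m/4$ edges of $F$ lie in triangles. Define a plan $T^\circ$ as follows. Put $w_z$ on $(z,z)$ for each $z\in Z$, and 4 on each allowed pair. For every other $(i,k)\in F$, add 4 to both $(i,*)$ and $(*,k)$. Put the remaining weight of $*$, which is nonnegative by assumption, on $(*,*)$.

Let $T$ be a solution of Stationarity for the normalized instance, multiplied by $Q$. From now on, $L$ and $\mathcal E$ refer to the Boolean tensor $A_{ij}A'_{kl}$. By (4) and $Q^2(\zeta+N^{-21})\le1$,

$$\mathcal E(T,T^\circ)\ge\tfrac34\mathcal E(T)-1.\tag{5}$$

Let $\Delta=\{(z,z):z\in Z\}$, let $\sigma$ be the mass of $T$ outside $\Delta$, and put

$$V_z=\sum_eL((z,z),e)\,T_e,\qquad\Phi=\sum_{u\in I\times K}T_u^2.$$

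We use three facts.

* **(F1)** $L(u,e)=0$ whenever $T^\circ_u>0$ and $e\in\Delta$. Indeed, $A$ and $A'$ have disjoint supports on $Z\times Z$, every $\chi_t$ vanishes on free points, and $T^\circ$ avoids all rectangles $I_z\times K_z$.
* **(F2)** The pairs separated by hub $t$ have $T$-mass $2V_t$. Indeed, $V_t$ is the mass leaving the set $\{\chi_t=1\}$. This set has the same weight in both spaces, so an equal mass enters it.
* **(F3)** $\mathcal E(T)\ge2\sum_{z\in Z}T_{zz}V_z+\Phi$, and $T_{zz}\ge w_z-\sigma$. No term is counted twice, because $L$ vanishes on $\Delta\times\Delta$.

**The plan is nearly diagonal on $Z$** We show that $\sigma<10m$. Suppose otherwise. Since $\sigma\le4w_1<w_0/10$, there is a largest $t\le r$ with $w_t\ge10\sigma$.

Consider the pairs outside $\Delta$ that none of the hubs $0,\dots,t$ separates. If $t=r$, both their endpoints are free by (S2), so their mass is at most $5m\le\sigma/2$. If $t<r$, they have an endpoint other than hubs $0,\dots,t+1$ by (S1). Their mass is then at most $4w_{t+2}=0.04\,w_{t+1}<\sigma/2$, by the maximality of $t$.

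In both cases, (F2) gives

$$V':=\sum_{s=0}^tw_sV_s\ge w_t\sigma/4>4.$$

By (F3), $\mathcal E(T)\ge1.8V'$. By (F1), $\Lambda(T)_u\le\sigma$ on the support of $T^\circ$, so

$$\mathcal E(T,T^\circ)\le V'+2w_{t+1}\sigma\le1.08V'.$$

Now (5) gives $0.27V'\le1$, a contradiction.

**The plan certifies many edges** Put $V=\sum_{z\in Z}w_zV_z$. Since $\sigma<10m\le w_z/10$ for all $z\in Z$, (F3) gives

$$\mathcal E(T)\ge1.8V+\Phi.$$

By (S2) and (F2), the pairs outside $\Delta$ with an endpoint in $Z$ have mass at most $2V/w_r$. If $u$ and $e$ both join free points, then $L(u,e)=1$ only when $u=e\in I\times K$. Therefore

$$\mathcal E(T,T^\circ)\le V+5m\cdot\frac{2V}{w_r}+\sum_{u\in I\times K}T^\circ_uT_u\le1.1V+16m.$$

Substituting both bounds in (5) gives $\frac14V+\frac34\Phi\le17m$. Hence $V\le68m$ and $\Phi\le23m$.

Let $F_T=\{u\in I\times K:T_u\ge1/2\}$. For each guard $z$ we have $T(I_z\times K_z)\le V_z$. The pairs of $I\times K$ that are not allowed thus have total mass at most $V/(1000n^2)<0.1$. In particular, every pair in $F_T$ is allowed.

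The rows in $I$ carry mass $4m$. Of this, at most $m$ goes to $*$, and at most $2V/w_r<0.1$ goes to $Z$. Less than $0.1$ lies on pairs that are not allowed, and at most $m/2$ lies on allowed pairs outside $F_T$. Hence $T(F_T)\ge2m$, and the Cauchy-Schwarz inequality gives

$$|F_T|\ge(2m)^2/\Phi\ge m/6.$$

**Detecting a triangle** Repeat the following round until $F$ is empty. Test $O(\log n)$ random edges of $F$ for membership in a triangle, in time $O(n)$ each, and stop if one is found. Otherwise build the instance above, solve Stationarity, and delete $F_T$ from $F$.

If more than $m/4$ edges lie in triangles, the test finds one with high probability. Otherwise, unless the solver fails, the round either finds a triangle or removes at least a sixth of $F$ without destroying any triangle. Thus $O(\log n)$ rounds, each taking time $n^{2+o(1)}$, give the correct answer with probability $1-o(1)$. □

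### B.2: Proof of Theorem 4

In each space, give the unordered pairs of distinct points distinct distances in $[1,2]$. This defines two metrics. Let $\gamma=N^{-5}$, and let $\mathcal L_0$ equal $\gamma$ at $(0,0)$ and 0 elsewhere.

A *candidate* is a pair $\theta=(\{i,j\},\{k,l\})$ with $i\ne j$ and $k\ne l$. The loss $\mathcal L_\theta$ agrees with $\mathcal L_0$, except that it equals 1 at $(C^{\mathcal X}_{ij},C^{\mathcal Y}_{kl})$. For this loss,

$$\mathcal E(T)=\gamma\|T\|_F^2+2(T_{ik}T_{jl}+T_{il}T_{jk}).$$

At least $N-4$ of the $N$ cyclic shift plans avoid $\{i,j\}\times\{k,l\}$. The average $T^\circ$ of $N-4$ of them satisfies $\mathcal E(T,T^\circ)\le\gamma/(N(N-4))$ for every plan $T$. A valid output for $\theta$ therefore has $\mathcal E(T)\le(\frac43+o(1))N^{-7}$. Consequently,

$$\|T\|_F^2\le\big(\tfrac43+o(1)\big)N^{-2},\qquad T_{ik}T_{jl}<N^{-6},\qquad T_{il}T_{jk}<N^{-6}.\tag{6}$$

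Fix a plan $T$ that is valid for at least one candidate. Its entries of size at least $N^{-3}$ carry mass at least $1-1/N$. By (6) and the Cauchy-Schwarz inequality, their number $d$ is at least $(\frac34-o(1))N^2$.

Two such entries in distinct rows and columns determine a candidate for which (6) fails. There are at least $d(d-2N)/2$ such unordered pairs of entries, and each candidate arises from at most two of them. Since there are $\binom N2^2\le N^4/4$ candidates, any fixed plan is valid for at most a fraction $\frac7{16}+o(1)$ of them.

Now consider an algorithm making at most $q$ evaluations. Fix its random choices and run it on $\mathcal L_0$, stopping it after $q$ evaluations if necessary. Its run on $\mathcal L_\theta$ is identical for all but at most $q$ candidates. Averaging over a uniform candidate and over the random choices gives

$$\frac23\le\frac q{\binom N2^2}+\frac7{16}+o(1).$$

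Hence $q\ge(\frac{11}{192}-o(1))N^4\ge N^4/20$ for large $N$. □
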